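# Is a Pure State Difficult to Learn One Copy at a Time?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A receiver gets $T$ copies of an unknown pure state of dimension $d$, for instance the polarization state of a group of photons. It measures them one at a time, and may choose each measurement from the previous outcomes. We prove that it learns almost nothing before $T=d^{1-o(1)}$. For fixed $\delta>0$ and $T\le d^{1-\delta}$, its fidelity exceeds that of a blind guess by at most a polylogarithmic factor, and its worst-case regret on a new binary measurement tends to that of a fair coin. A joint measurement solves the latter problem with $O(\sqrt d)$ copies. We deduce that the adaptive single-copy complexity of classical shadows of pure states is $(\min\{B/\varepsilon^2,d\}+1/\varepsilon^2)^{1-o(1)}$. The term $o(1)$ cannot be removed: we construct a learner which predicts any bounded observable from $d\exp(-c\sqrt{\log d})$ copies.

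**Keywords:** Machine Learning; Quantum Tomography; Regret; Adaptive Measurements; Classical Shadows

## 1. Introduction: learning pure states in general

A learning problem can be difficult because the training algorithm is poor, or because no training set of the given size contains the needed information. In quantum tomography the second obstacle is hard to establish, since the learner builds its own training set by choosing the measurements.

Jacquet [1] asked whether tomography is difficult for machine learning, and studied a single unknown polarization angle. That model is statistically easy. The maximized likelihood dominates the likelihood of the source, so the cumulative regret of [1] is at most the logarithm of the Shtarkov sum, which is $O(\log T)$. But Jacquet also expected more trouble from general polarizations of groups of photons, where the dimension $d$ is large. We address this case, for all learning algorithms.

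The ideal receiver stores the $T$ copies and measures them jointly. Its optimal mean fidelity is $(T+1)/(T+d)$ [2,3], so it makes progress from the first copies on. A receiver without quantum memory reaches a constant fidelity with $O(d)$ copies [4], which is the same order. The question is what it can learn earlier.

The usual test is the *classical shadows* task [5]: predict within $\varepsilon$ an observable $O$ with $\operatorname{tr}O^2\le B$, disclosed after the training. For pure states, Grier, Pashayan and Schaeffer [6] showed that $O(\sqrt B/\varepsilon+1/\varepsilon^2)$ copies suffice with a joint measurement, and that this is nearly optimal. For single copies they gave the upper bound $O(\min\{B/\varepsilon^2,\sqrt{Bd}/\varepsilon+1/\varepsilon^2\})$. With $B=d$ and constant $\varepsilon$, this leaves the whole range from $\sqrt d$ to $d$.

The linear lower bounds of [5,7] use mixed states. Replacing a mixed state by a random pure state is only valid below $\sqrt d$ copies, because purity becomes detectable there [7].

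Our first contribution is a lower bound $d^{1-o(1)}$ for pure states and arbitrary adaptive single-copy measurements. It holds for fidelity, for regret, for classical shadows, and for shadow tomography of a list of observables known in advance.

Our second contribution is an adaptive learner which beats $d$ by more than any power of $\log d$. For each task in the table, the number of single copies needed lies between
$$d^{\,1-5/\log\log d}\qquad\text{and}\qquad d^{\,1-c/\sqrt{\log d}}.$$

| Task on a pure state | Joint measurement | One copy at a time |
|---|---|---|
| Mean fidelity $d^{-a}$, fixed $0<a<1$ | $\Theta(d^{1-a})$ [3] | $d^{1-o(1)}$ |
| One projector disclosed after training | $O(\sqrt d)$ [6] | $d^{1-o(1)}$ |
| Worst list of $d^2$ known projectors | $\operatorname{polylog}d$ [8] | $d^{1-o(1)}$ |

The closest work in method is Liu's study [9] of the moments of a mixed state. He finds the exponents $1/2,2/3,3/4,\dots$, with the accessible moment order doubling at each step. His lower bound also differentiates the law of the record and reduces it to second moments under the joint law of latent vectors and outcomes. Our Lemma 3 displays the same doubling. The obstacle specific to pure states is that their likelihood has zeros, which make such second moments infinite. Lemma 2 removes it.

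## 2. Expressing the regret after training

The source is a unit vector $\psi\in\mathbb C^d$. A feature $x$ is a measurement, given by finitely many unit vectors $v$ and weights $w_v>0$ with $\sum_v w_vvv^*=I$. Its label is $v$ with probability $w_v|v^*\psi|^2$.

A *learner* applies a feature $x_t$ to the $t$-th copy, and $x_t$ may depend on all earlier labels. The record $y^T$, with vectors $v_1,\dots,v_T$, has probability
$$P_\psi(y^T)=w(y^T)\prod_{t=1}^T|v_t^*\psi|^2, \tag{1}$$
where $w(y^T)$ does not depend on $\psi$. Computation is unlimited.

This description covers every strategy without quantum memory. Any measurement in finite dimension is a random choice among measurements with finitely many outcomes [10], and these can be refined to rank one. In lower bounds we condition on the internal randomness of the learner.

We use three criteria.

* **Fidelity.** The learner outputs a unit vector $u$. Let $F(T)$ be the best value of $\mathbb E|u^*\psi|^2$ for uniform $\psi$. A blind guess gives $1/d$.

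* **Regret.** After the training, a projector $\Pi$ is disclosed. Its binary label has law $P_\psi(1|\Pi)=\psi^*\Pi\psi$, and the learner announces a law $P_L(\cdot|\Pi,y^T)$. We set
$$R(T)=\inf_L\sup_{\psi,\Pi}\mathbb E\,D\big(P_\psi(\cdot|\Pi)\,\|\,P_L(\cdot|\Pi,y^T)\big).$$
A fair coin gives $R(T)\le\log2$.

* **Classical shadows.** Let $1\le B\le d$ and $0<\varepsilon\le1/4$. After the training, a Hermitian $O$ with $\|O\|\le1$ and $\operatorname{tr}O^2\le B$ is disclosed. Let $N(B,\varepsilon)$ be the least $T$ for which some learner estimates $\psi^*O\psi$ within $\varepsilon$ with probability $2/3$, for every $\psi$ and $O$.

Logarithms are natural, $c$ and $C$ are positive absolute constants which may change from line to line, and $d$ is larger than an absolute constant. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mathcal I$ for mutual information.

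## 3. The quantum learning on groups of photons

We draw $\psi$ uniformly from the unit sphere of a subspace $E$, of dimension $r$ and projector $\Pi$. There are two cases:

* (a) $E=\mathbb C^d$;
* (b) $d$ is even and $E$ is a uniformly random subspace of dimension $d/2$, hidden during the training.

Throughout this section,
$$0<\delta\le1,\qquad T\le d^{1-\delta},\qquad m=\lceil3/\delta\rceil,\qquad k=2^m.$$

Let $\varrho$ be an independent Gamma variable of shape $r+T$. Put $g=\sqrt\varrho\,\psi$, $g_t=v_t^*g$ and $Q_t=v_tv_t^*$. Let $\gamma$ be the Gaussian measure of density $\pi^{-r}e^{-|g|^2}$ on $E$. The law of $g$ given $E$ is proportional to $|g|^{2T}\gamma$. By (1), its law given $(E,y^T)$ is therefore proportional to $\prod_t|g_t|^2\gamma$. We denote this conditional expectation by $\langle\cdot\rangle$.

For $S\subset\{1,\dots,T\}$ let
$$\Phi_S=\prod_{t\notin S}g_t,\qquad Z_S=\int|\Phi_S|^2d\gamma,\qquad A_S=\int gg^*|\Phi_S|^2d\gamma,\qquad Z=Z_\emptyset .$$
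Both theorems of this section follow from a bound on the matrix
$$\Xi=\frac1Z\sum_tQ_tA_{\{t\}}=\Big\langle\sum_t\frac{v_tg^*}{\overline{g_t}}\Big\rangle. \tag{2}$$

For each coordinate $z$ on $E$, Gaussian integration by parts reads $\int zf\,d\gamma=\int\partial_{\bar z}f\,d\gamma$. It gives
$$A_S=Z_S\Pi+\Pi\sum_{t\notin S}Q_tA_{S\cup\{t\}}. \tag{3}$$
Iterating, as in the cycle expansion of a permanent, we obtain
$$\Xi=\sum_{j=1}^{k-1}\sum_{s_1,\dots,s_j}Q_{s_1}\Pi\cdots Q_{s_j}\Pi\,\frac{Z_S}Z+\sum_{s_1,\dots,s_k}Q_{s_1}\Pi\cdots Q_{s_k}\Pi\,\frac{A_S}Z. \tag{4}$$
Here and below, the indices $s_i$ in such sums are **distinct**, and $S$ is their set.

The ratio $Z_S/Z$ equals $\langle\prod_{s\in S}|g_s|^{-2}\rangle$, but the weights $|g_s|^{-2}$ can have infinite variance. The first two lemmas replace them by bounded weights. The next two show that the last sum in (4) is small, whatever the adaptive strategy.

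**Lemma 1.** *For holomorphic polynomials $\Phi,\Phi'$ on $E$ and $\xi\in E$, with norms in $L^2(\gamma)$,*
$$\|(\xi^*g)\Phi\|\ge|\xi|\,\|\Phi\|,\qquad \Big|\int e^{2i\operatorname{Re}\xi^*g}\,\Phi\overline{\Phi'}\,d\gamma\Big|\le e^{-|\xi|^2/2}\|\Phi\|\,\|\Phi'\|.$$

**Proof.** These are standard properties of the Bargmann space [11]. The monomials $\prod z_i^{n_i}$ are orthogonal, with squared norms $\prod n_i!$. Taking the first axis along $\xi$ gives the first inequality.

Multiplication by $e^{a^*g}$ is adjoint to translation by $a$. With $a=i\xi$, the integral becomes
$$e^{-|\xi|^2}\int e^{i\xi^*g}\,\Phi(g+i\xi)\,\overline{\Phi'(g)}\,d\gamma .$$
Since $|e^{i\xi^*g}|^2e^{-|g|^2}=e^{|\xi|^2}e^{-|g+i\xi|^2}$, the function $e^{i\xi^*g}\Phi(g+i\xi)$ has norm $e^{|\xi|^2/2}\|\Phi\|$. We conclude by Cauchy–Schwarz. □

Thus the density $|\Phi_S|^2\gamma$ has almost no high frequencies, and we can insert a rapidly oscillating factor which cancels the poles. For $1\le i\le k$ define
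$$\omega^2=2(k+1)\log(8d),\qquad\omega_i=2\cdot4^i\omega,\qquad\tau_i(z)=\frac{1-\cos(2\omega_i\operatorname{Re}z)}{|z|^2},$$
with $\tau_i(0)=0$. Then $0\le\tau_i\le\beta:=2\omega_k^2$, and $32\le\beta\le C16^kk\log d$. Put
$$W_j=\sum_{s_1,\dots,s_j}\tau_1(g_{s_1})\cdots\tau_j(g_{s_j})\;Q_{s_1}\Pi\cdots Q_{s_j}\Pi .$$
We call $(E,y^T)$ *regular* if $|\Pi v_t|\ge1/2$ for all $t$. This always holds in case (a).

**Lemma 2.** *If $(E,y^T)$ is regular, then*
$$\big\|\Xi-\langle W_1+\dots+W_{k-1}+W_kgg^*\rangle\big\|\le1 .$$

**Proof.** Fix distinct $s_1,\dots,s_j$ with $j\le k$. We have
$$Z\Big\langle\prod_i\tau_i(g_{s_i})\Big\rangle=\int\prod_i\big(1-\cos(2\omega_i\operatorname{Re}g_{s_i})\big)\,|\Phi_S|^2d\gamma .$$
The product expands into $1$ plus a combination of exponentials $e^{2i\operatorname{Re}\xi^*g}$, whose coefficients have total modulus less than $2^j$. Each $\xi$ is a nonempty sum of terms $\pm\omega_i\Pi v_{s_i}$. If $h$ is its largest index, regularity gives
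$$|\xi|\ge\frac{\omega_h}2-\sum_{i<h}\omega_i\ge\frac{\omega_h}6\ge\omega .$$
By Lemma 1, the integral differs from $Z_S$ by at most $2^je^{-\omega^2/2}Z_S$.

Now apply the same argument to $(a^*g)\Phi_S$ and $(b^*g)\Phi_S$, for unit vectors $a,b$. Their squared norms are at most $\operatorname{tr}A_S=(r+T-j)Z_S\le2dZ_S$. Hence
$$\Big\|Z\Big\langle gg^*\prod_i\tau_i(g_{s_i})\Big\rangle-A_S\Big\|\le2d\,2^je^{-\omega^2/2}Z_S .$$
The first inequality of Lemma 1 gives $Z_S\le4^jZ$. There are at most $d^j$ sequences of length $j$, so the total error in (4) is at most
$$2d\sum_{j\le k}(8d)^j(8d)^{-k-1}\le1 .\qquad\square$$

**Lemma 3.** *Let $X_1,\dots,X_T$ be an adapted sequence of $d\times d$ matrices with $0\preceq X_t\preceq I$ and $\mathbb E_{t-1}X_t\preceq(a/T)I$, where $a\le1$. Fix a projector $\Pi$ and a map $\chi:\{1,\dots,T\}\to\{1,\dots,k\}$. Put $M_i=\sum_{\chi(t)=i}X_t$ and $\nu=\|\sum_tX_t\|$. Then $\mathbb Ee^\nu\le6d$, and for every $\Lambda\ge1$,*
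$$\mathbb E\Big[\|M_1\Pi\cdots M_k\Pi\|_F^2\,\mathbf 1_{\nu\le\Lambda}\Big]\le d\,(4a)^m\Lambda^{2k}. \tag{5}$$

**Proof.** The first bound is the argument of Ahlswede and Winter [12]. By the Golden–Thompson inequality and $e^{X_t}\preceq I+(e-1)X_t$, each step multiplies $\mathbb E\operatorname{tr}\exp(\sum_{s\le t}X_s)$ by at most $1+(e-1)a/T$.

For (5), replace $X_t$ by $X_t\mathbf 1\{\|\sum_{s\le t}X_s\|\le\Lambda\}$. The hypotheses are preserved, nothing changes on $\{\nu\le\Lambda\}$, and all partial sums now have norm at most $\Lambda$.

Let $M_i(t)$ be the part of $M_i$ accumulated up to time $t$. For an interval $J\subset\{1,\dots,k\}$, let $V_J(t)$ be the ordered product of the matrices $M_i(t)\Pi/\Lambda$ over $i\in J$, with $V_\emptyset=I$. Thus $\|V_J(t)\|\le1$. We prove by induction on $h$ that
$$|J|\ge2^h-1\quad\Longrightarrow\quad\mathbb E\|V_J(t)\|_F^2\le d(4a)^h\ \text{ for all }t. \tag{6}$$

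The case $h=0$ is clear. Let $h\ge1$, so that $V_J(0)=0$. The increment $\Delta_t=V_J(t)-V_J(t-1)$ vanishes unless $\chi(t)\in J$. In that case exactly one factor changes, and
$$\Delta_t=\Lambda^{-1}V_{J_-}(t-1)\,X_t\Pi\,V_{J_+}(t-1),$$
where $J_-$ and $J_+$ are the parts of $J$ on either side of $\chi(t)$.

One of these parts, say $J'$, has at least $2^{h-1}-1$ elements. We bound the other factor in operator norm. Since $X_t^2\preceq X_t$, we get
$$\mathbb E_{t-1}\|\Delta_t\|_F^2\le\frac aT\|V_{J'}(t-1)\|_F^2,\qquad\|\mathbb E_{t-1}\Delta_t\|_F\le\frac aT\|V_{J'}(t-1)\|_F .$$
The martingale differences $\Delta_t-\mathbb E_{t-1}\Delta_t$ are orthogonal, and the drift is handled by the triangle inequality. Hence
$$\big(\mathbb E\|V_J(t)\|_F^2\big)^{1/2}\le(\sqrt a+a)\sqrt{d(4a)^{h-1}}\le\sqrt{d(4a)^h}.$$
This proves (6). The case $h=m$ and $J=\{1,\dots,k\}$ is (5). □

**Lemma 4.** *In both cases (a) and (b), $\mathbb E\|\Xi\|^2\le e^{Ck^2}(\log d)^{4k}$.*

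**Proof.** We enforce distinctness by color coding [13]. Draw the colors $\chi(t)$ uniformly in $\{1,\dots,k\}$, independently of each other and of everything else. Put $X_t=\tau_{\chi(t)}(g_t)Q_t/\beta$ and, in the notation of Lemma 3, $G_j=M_1\Pi\cdots M_j\Pi$. The event that $\chi(s_i)=i$ for all $i\le j$ has probability $k^{-j}$ if the $s_i$ are distinct, and $0$ otherwise. Therefore
$$W_j=(k\beta)^j\,\mathbb E_\chi G_j. \tag{7}$$

Condition on $(E,g,\chi)$. Whatever feature the learner selects at time $t$, the label probability cancels the denominator of $\tau$:
$$\mathbb E_{t-1}X_t=\frac1\beta\sum_vw_v\frac{|v^*g|^2}\varrho\,\tau_{\chi(t)}(v^*g)\,vv^*\preceq\frac2{\beta\varrho}I .$$
When $\varrho\ge d/4$, Lemma 3 applies with $a=T/(4d)$, and then $(4a)^m\le d^{-3}$. The event $\varrho<d/4$ has probability at most $e^{-cd}$.

Since $\nu\le T\le d$, it follows that $\mathbb P(\nu>x)\le7de^{-cx}$ for all $x\ge0$. Thus $\|\nu\|_{L^p}\le C(p+\log d)$ for $p\ge1$. We can also choose $\Lambda=C\log d$ so that the event $\mathcal B=\{\nu>\Lambda\}\cup\{\varrho<d/4\}$ has probability at most $Cd^{-6}$.

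By (5) and $\mathbb E\varrho^2\le6d^2$,
$$\mathbb E\big[\varrho^2\|G_k\|^2\mathbf 1_{\mathcal B^c}\big]\le6\Lambda^{2k}.$$
On $\mathcal B$ we use $\|G_j\|\le\nu^j$ and Hölder's inequality:
$$\big(\mathbb E[\varrho^2\|G_k\|^2\mathbf 1_{\mathcal B}]\big)^{1/2}\le\|\varrho\|_{L^6}\|\nu^k\|_{L^6}\,\mathbb P(\mathcal B)^{1/6}\le\big(C(k+\log d)\big)^k .$$
The last bound also holds for $(\mathbb E\|G_j\|^2)^{1/2}$ when $j<k$. Lemma 2, (7) and Jensen's inequality now give
$$\big(\mathbb E[\|\Xi\|^2\mathbf 1_{\rm regular}]\big)^{1/2}\le\big(Ck\beta(k+\log d)\big)^k\le e^{Ck^2}(\log d)^{2k}.$$

It remains to treat irregular pairs in case (b). Given $(\psi,y^T)$, the subspace $E$ is uniform among those of dimension $d/2$ which contain $\psi$. Each $|\Pi v_t|^2$ then dominates a $\mathrm{Beta}(d/2-1,d/2)$ variable, so irregularity has conditional probability at most $CTe^{-cd}$. By (2), $\|\Xi\|^2\le T\langle\sum_t|v_t^*\psi|^{-2}\rangle$. Also $\mathbb E|v_t^*\psi|^{-2}\le d$, because the weights of a feature sum to $d$. Irregular pairs therefore contribute at most $CT^3de^{-cd}\le C$. □

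**Theorem 1.** *Let $T\le d^{1-\delta}$, $k=2^{\lceil3/\delta\rceil}$ and $K=e^{Ck^2}(\log d)^{4k}$. Then*
$$F(T)\le\frac Kd .$$
*If $d$ is even, then in case (b) every learner satisfies $\mathcal I(E;y^T)\le KT/d$, and*
$$R(T)\ge\log2-\frac{KT}d .$$

**Proof.** In case (a), identity (3) gives $(d+T)\,\mathbb E[\psi\psi^*|y^T]=\langle gg^*\rangle=I+\Xi$. Any output $u$ thus has $\mathbb E|u^*\psi|^2\le(1+\mathbb E\|\Xi\|)/(d+T)$, and Lemma 4 applies.

In case (b), write $E=UE_0$ with $U$ a Haar unitary. Let $p_y(U)$ be the probability of the record $y$ given $U$. It equals $Z$ up to a factor independent of $U$. For anti-Hermitian $H$, differentiation under the integral gives
$$\frac d{d\theta}\,p_y(e^{\theta H}U)\Big|_{\theta=0}=2p_y(U)\operatorname{Re}\operatorname{tr}(H\Xi^*).$$
So $|\nabla p_y|\le2p_y\|\Xi\|_F$ for the Frobenius metric.

For this metric, the Haar measure satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(f^2)\le(C/d)\,\mathbb E|\nabla f|^2$ [14]. Apply it to $f=\sqrt{p_y+\eta}$, let $\eta\to0$, and sum over $y$:
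$$\mathcal I(E;y^T)=\sum_y\operatorname{Ent}(p_y)\le\frac Cd\,\mathbb E\|\Xi\|_F^2\le\frac{CT}d\,\mathbb E\|\Xi\|^2 .$$
The last step holds because the range of $\Xi$ lies in the span of $v_1,\dots,v_T$. Lemma 4 gives the information bound.

Finally, draw a fair bit $b$. Disclose the projector $\Pi'$ on $E$ if $b=1$, and on $E^\perp$ if $b=0$. The label of $\Pi'$ is $b$ with certainty, and $b$ is independent of $\Pi'$. The mean regret is at least the conditional entropy
$$H(b\,|\,\Pi',y^T)=\log2-\mathcal I(b;y^T|\Pi')\ge\log2-\mathcal I(E;y^T).\qquad\square \tag{8}$$

**Remark.** For fixed $\delta$, the factor $K$ is a power of $\log d$. A joint measurement of polylogarithmically many copies then has a better fidelity than any $d^{1-\delta}$ single-copy measurements. We may also take $\delta=5/\log\log d$, which gives $\log K=O((\log d)^{0.84})$. Hence, with
$$T_0(d)=d^{\,1-5/\log\log d},$$
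we have $F(T)\le d^{-1+o(1)}$ and $KT/d\to0$, uniformly for $T\le T_0(d)$.

**Theorem 2.** *(i) If $n=\min\{B/\varepsilon^2,d\}$ exceeds an absolute constant, then*
$$N(B,\varepsilon)\ge c\,\big(T_0(n)+\varepsilon^{-2}\big).$$
*(ii) For large even $d$, there are projectors $\Pi_1,\dots,\Pi_{d^2}$ with the following property. A learner which knows them in advance, and which for every pure state estimates all the $\psi^*\Pi_i\psi$ within $1/10$ with probability $2/3$, uses more than $T_0(d)$ copies.*

**Proof.** (i) Let $d'$ be the largest even integer not exceeding $n/4$, and confine the source to a fixed subspace $\mathbb C^{d'}$. Measurements restrict to measurements on this subspace. In the experiment of (8), disclose $O=2\varepsilon(2\Pi'-I_{d'})$. It satisfies $\|O\|\le1$ and $\operatorname{tr}O^2\le B$.

An estimate within $\varepsilon$ reveals $b$ with probability $2/3$. By Fano's inequality, this contradicts (8) when $T\le T_0(d')$. Moreover $T_0(d')\ge cT_0(n)$.

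For the second term, take $O=e_1e_1^*$ and the two sources $\sqrt{1/2\pm2\varepsilon}\,e_1+\sqrt{1/2\mp2\varepsilon}\,e_2$. Their $T$-fold tensor powers have trace distance at most $4\varepsilon\sqrt T$, and this must be at least $1/3$.

(ii) Let $T=\lfloor T_0(d)\rfloor$. For $\mathbf v=(v_1,\dots,v_T)$, let $\ell_E(\mathbf v)$ be the mean of $\prod_t|v_t^*\psi|^2$ over unit $\psi\in E$. Let $\ell(\mathbf v)$ be its mean over the whole sphere. Consider the following sets of subspaces of dimension $d/2$:
$$\mathcal A_{\mathbf v}=\{E:\ell_E(\mathbf v)<0.99\,\ell(\mathbf v)\}.$$
Membership of $E$ is the sign of a polynomial of degree $2T$ in the $2dT$ real coordinates of $\mathbf v$. By Warren's bound [15], $q\ge p$ polynomials of degree $h$ in $p$ variables have at most $(Chq/p)^p$ sign patterns. The family $(\mathcal A_{\mathbf v})$ therefore has VC dimension $O(dT\log T)=o(d^2/\log d)$.

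By the uniform convergence theorem [16], there exist $E_1,\dots,E_{d^2}$ such that the frequency of every $\mathcal A_{\mathbf v}$ in this list is within $0.01$ of its uniform measure. Let $\Pi_i$ be the projector on $E_i$.

Take any learner. Let $P_E$ and $\bar P$ be the laws of its record when $\psi$ is uniform in $E$ and in $\mathbb C^d$. By (1), $P_E/\bar P=\ell_E/\ell$, so their total variation distance is $\mathbb E_{\bar P}(1-\ell_E/\ell)_+$. Theorem 1 and Pinsker's inequality show that its mean over uniform $E$ is $o(1)$. Hence the $\bar P$-mean of the uniform measure of $\mathcal A_{\mathbf v}$ is $o(1)$, and
$$\frac1{d^2}\sum_i d_{\rm TV}(P_{E_i},\bar P)\le0.02+o(1).$$
But $\psi^*\Pi_i\psi=1$ for $\psi\in E_i$, while it concentrates at $1/2$ for uniform $\psi$. The $i$-th estimate must exceed $3/4$ with probability at least $2/3$ under $P_{E_i}$, and at most $1/3+o(1)$ under $\bar P$. This is a contradiction. □

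## 4. Incremental learning and beam splitters

One might expect the true threshold to be of order $d$, with the loss in $T_0(d)$ due only to the proof. This is false.

The coordinates of a random pure state behave like modes of thermal light, and detecting a photon in a thermal mode raises its expected intensity. This effect drives the photonic Maxwell demon of [17]. We iterate it by mixing two selected modes and selecting again, in a sieve reminiscent of Kuperberg's [18].

We use the following consequence of [4, Theorem 2], obtained by taking the top eigenvector of their estimator. From $n$ copies of a pure state $\phi\in\mathbb C^h$, each measured with the uniform rank-one measurement, one gets a unit vector $u$ such that
$$1-|u^*\phi|^2\le C_0h/n\quad\text{with probability }0.99. \tag{9}$$

**Theorem 3.** *For $1\le T\le d$, there is a learner which uses at most $T$ copies and, for every $\psi$, outputs with probability at least $0.9$ a unit vector $u$ such that*
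$$|u^*\psi|^2\ge\exp\big(-C\log^2(2d/T)\big).$$

**Proof.** The learner works in a Haar random basis, so we may suppose $\psi$ uniform. In this proof, $k$ is the least integer with $(3/2)^k\ge C_1d/T$, where $C_1$ is a large constant. Thus $k\le C\log(2d/T)$. If $d<2^{30k^2}$, a random guess suffices, since its fidelity exceeds $1/(10d)$ with probability $0.9$. Assume $d\ge2^{30k^2}$, and put $\eta=2^{-k-1}$.

*Rounds.* The learner draws a Gamma variable $\varrho$ of shape $d$, so that $g=\sqrt\varrho\,\psi$ is a standard complex Gaussian vector. In each round it measures a Poisson number of copies, of mean $\eta\varrho$, in some orthonormal basis $(e_i)$. Given $g$, the counts are independent Poisson variables of means $\eta|e_i^*g|^2$. The variable $\varrho$ has no other use, and the conditional laws below are given the counts only.

*Cells.* A cell of level $j$ is a set of $2^j$ coordinates together with a unit vector supported on them. At level $0$, the cells are the $d_0=d$ coordinates.

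In round $j=1,\dots,k$, the learner pairs the cells of level $j-1$. For a pair with vectors $u',u''$, it forms $u=(u'+u'')/\sqrt2$ and completes $u$ into a basis of the $2^j$ coordinates of the pair. The remaining coordinates are measured individually. The pair *succeeds* if $u$ is observed exactly once and its other basis vectors are never observed.

The first $d_j=\lfloor\eta d_{j-1}/30\rfloor$ successful pairs, with their vectors $u$, become the cells of level $j$. The learner gives up if there are too few. Note that
$$d_k\ge d(\eta/60)^k\ge d\,2^{-8k^2}\ge2^{22k^2}.$$

*Conditional law.* The likelihood of a success is $\eta|u^*g|^2e^{-\eta|g|^2}$, with $g$ restricted to the pair. By induction, given the counts of the first $j$ rounds, the restrictions of $g$ to the cells of level $j$ are independent. Each has density proportional to
$$|\Psi_j(g)|^2e^{-\kappa_j|g|^2},\qquad\kappa_j=1+j\eta\le2 .$$
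Here $\Psi_0=1$ and $\Psi_j=(u^*g)\Psi_{j-1}'\Psi_{j-1}''$, where the primes refer to the two halves. The polynomial $\Psi_j$ is homogeneous of degree $2^j-1$.

The mean of $|u^*g|^2$ in such a cell is $\mu_j/\kappa_j$, where $\mu_j=\|(u^*g)\Psi_j\|^2/\|\Psi_j\|^2$ and $\mu_0=1$. Let $z,z'$ be independent copies of the amplitude $u'^*g$ under the law proportional to $|\Psi'_{j-1}|^2\gamma$. Their phases are uniform, so
$$\mu_j=\frac{\mathbb E|z+z'|^4}{2\,\mathbb E|z+z'|^2}=\frac{2\,\mathbb E|z|^4+4\mu_{j-1}^2}{4\mu_{j-1}}\ge\frac32\,\mu_{j-1}.$$
Consequently $\mu_k\ge C_1d/T$.

*Survival.* Given the past, the pairs succeed independently. By homogeneity, each succeeds with probability
$$\eta\,\frac{\mu_{j-1}}{\kappa_{j-1}}\Big(\frac{\kappa_{j-1}}{\kappa_j}\Big)^{2^{j+1}-1}\ge\frac\eta{2e}\ge\frac\eta6 .$$
The mean number of successes is at least $2d_j$. By Chebyshev's inequality, the learner gives up with total probability at most $2k/d_k<0.01$.

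The rounds consume on average $k\eta d\le(2/3)^kd\le T/C_1$ copies. The learner also gives up if they would consume more than $T/2$, which has probability at most $0.01$.

*Last step.* Let $V$ be the span of the $d_k$ final vectors, and $\Pi_V$ its projector. Given the counts, $|\Pi_Vg|^2$ is a sum of $d_k$ independent terms of mean at least $\mu_k/2$. Each has second moment at most $4^{k+1}$, because $\kappa_k|g|^2$ on a cell is a Gamma variable of shape $2^{k+1}-1$.

By Chebyshev's inequality, $|\Pi_Vg|^2\ge d_k\mu_k/4$ and $\varrho\le2d$, except with probability $0.02$. In that case
$$q:=|\Pi_V\psi|^2\ge\frac{d_k\mu_k}{8d}\ge\frac{C_1d_k}{8T}.$$
The learner measures $\lfloor T/2\rfloor$ fresh copies, using the uniform measurement on $V$ completed by the outcome $I-\Pi_V$. For $C_1$ large, at least $2C_0d_k$ outcomes fall in $V$ with probability $0.99$. They are independent measurements of $\Pi_V\psi/\sqrt q$. By (9), with probability $0.99$ they yield a unit vector $u\in V$ such that
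$$|u^*\psi|^2\ge q/2\ge2^{-8k^2-4}.$$
The failure probabilities sum to less than $0.1$. □

A small fidelity is enough for prediction, because the error of $u$ is isotropic. The second part of the next theorem is a routine complement, included to match Theorem 2.

**Theorem 4.** *(i) With $T_1(d)=\lceil d\exp(-c\sqrt{\log d})\rceil$, we have $N(d,d^{-1/5})\le T_1(d)$ and $R(T_1(d))=O(d^{-1/5})$. The same number of copies suffices to estimate any $d^2$ projectors simultaneously within $d^{-1/5}$.*

*(ii) For all $B$ and $\varepsilon$, we have $N(B,\varepsilon)\le C\big(\min\{B/\varepsilon^2,d\}+\varepsilon^{-2}\big)$.*

**Proof.** Let $u$ be obtained from $T$ copies, by Theorem 3 or by (9), in a Haar random basis. Put $f=|u^*\psi|^2$. By symmetry, up to a phase, $u=\sqrt f\,\psi+\sqrt{1-f}\,\phi$, where $\phi$ is uniform on the unit sphere of $\psi^\perp$ and independent of $f$.

Let $\|O\|\le1$, $o=\psi^*O\psi$ and $\bar o=\operatorname{tr}O/d$. Then
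$$u^*Ou-\bar o=f(o-\bar o)+\zeta,\qquad\zeta=2\sqrt{f(1-f)}\operatorname{Re}\psi^*O\phi+(1-f)(\phi^*O\phi-\bar o).$$
The second and fourth moments of a uniform unit vector give $\mathbb E[\zeta^2|f]\le C(1-f)/d$.

The learner measures $T$ further copies with $\{uu^*,I-uu^*\}$, and obtains a frequency $\hat f$ with $\mathbb E[(\hat f-f)^2|f]\le1/T$. When $O$ is disclosed, it outputs $\hat o=\bar o+(u^*Ou-\bar o)/\hat f$. The error is $\big((f-\hat f)(o-\bar o)+\zeta\big)/\hat f$. So, given $f\ge C/\sqrt T$, with probability $0.9$,
$$|\hat o-o|\le\frac Cf\Big(\frac1{\sqrt T}+\sqrt{\frac{1-f}d}\Big). \tag{10}$$

(i) Take $T=\lceil d\exp(-2c\sqrt{\log d})\rceil$, with $c$ so small that Theorem 3 gives $f\ge d^{-1/4}$. Then the error is at most $d^{-1/5}$ with probability $0.8$. The median of $O(\log d)$ repetitions fails with probability at most $d^{-3}$, and the total number of copies is at most $T_1(d)$. A union bound covers $d^2$ projectors.

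For the regret, clip the estimate to $[d^{-1/5},1-d^{-1/5}]$. On success, the $\chi^2$ bound shows that the divergence is $O(d^{-1/5})$. On failure it is at most $\log d$.

(ii) Take $T=C(d+\varepsilon^{-2})$ and use (9). Then $f\ge1/2$ and $(1-f)/d\le C_0/T$, so the right side of (10) is at most $\varepsilon$. The bound $N(B,\varepsilon)\le CB/\varepsilon^2$ is that of [5]. □

## 5. Conclusion

Tomography of a pure state of large dimension is difficult for every learner without quantum memory. The regret on a new binary measurement stays at $\log2-o(1)$ up to $d^{1-5/\log\log d}$ copies, and it has fallen to $o(1)$ at $d^{1-c/\sqrt{\log d}}$ copies. Theorems 2 and 4 give
$$N(B,\varepsilon)=\Big(\min\Big\{\frac B{\varepsilon^2},d\Big\}+\frac1{\varepsilon^2}\Big)^{1-o(1)}.$$
Purity and adaptivity together thus save more than any power of $\log d$ at constant accuracy, but no power of $d$.

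We have determined the exponent, but not the exact subpolynomial factor. Lemma 3 pays a logarithmic price for each of the $2^m$ factors of a product, whereas the sieve gains only a constant factor per level. We conjecture that the sieve is close to optimal, and that the threshold is $d\exp(-(\log d)^{1/2+o(1)})$.
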